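# How Closely Can the MIN-FEATURES Bias Be Approximated?

Claude

*Autonomous unpublished manuscript*

## Abstract

The MIN-FEATURES bias of Almuallim and Dietterich asks for a smallest set of features that distinguishes all training examples of different classes. This paper studies how small a set can be found in polynomial time when a sample of $m$ examples has a solution with at most $p$ features.

We define an explicit quantity $W$ in terms of $p$ and the class sizes. For arbitrary discrete features and any number of classes, a randomized algorithm finds a solution with at most $p(\ln W+o(\ln m))$ features in expected polynomial time. Conversely, achieving $p(\ln W-\epsilon\ln m)$ is NP-hard, even for Boolean features. The hardness holds for every fixed $\epsilon>0$ and every efficiently computable choice of the class sizes and of $p$ with $m^\epsilon\le p\le m^{1-\epsilon}$.

For two classes of equal size and $p=m^\alpha$, where $0<\alpha<1$, the threshold is $(2-2\alpha)\ln m$. The standard set covering guarantee is $(2-\alpha)\ln m$.

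## 1 Introduction

Feature selection is often treated as a covering problem. Each pair of examples from different classes is a *conflict*, and the selected features must cover every conflict by telling its two examples apart. Almuallim and Dietterich [1] used this view to design heuristics for their MIN-FEATURES bias. One of these, Simple-Greedy, is the greedy set cover algorithm [4]. If there are $M\ge p$ conflicts and $p$ features suffice, it selects at most $p(1+\ln(M/p))$ features (see [5, Lemma 1]).

This guarantee ignores the structure of the conflicts. There may be quadratically many of them, but a feature is described by just one value per example. It is therefore unclear whether $M$ is the right measure of difficulty.

This paper identifies the right measure. Let the $m$ examples form classes of sizes $m_1\ge m_2\ge\cdots\ge m_K$. We show that $M/p$ should be replaced by

$$W=\frac1p\sum_{i=1}^K m_i\min\{m_i,B\},$$

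where $B$ is the least positive integer such that the classes of size greater than $B$, other than the first class, hold at most $pB$ examples.

We first give a randomized algorithm that selects at most $p(\ln W+o(\ln m))$ features. It allows multi-valued features and multiple classes, the two extensions mentioned at the end of [1]. We then prove that $p(\ln W-\epsilon\ln m)$ is NP-hard to achieve for any efficiently computable class sizes and $p$, provided that $m^\epsilon\le p\le m^{1-\epsilon}$. This range does not include the case $p=O(\log m)$, which is central to the PAC-learning question in [1].

The exact problem is NP-hard [6], and it inherits the $(1-\epsilon)\ln m$ hardness of set cover [8, 9, 11, 12]. For two classes this leaves a factor of two between the upper and lower bounds. The same gap appears in the graph version studied by Dev et al. [7]. The closest earlier tight result concerns the *test set* problem, in which every example is its own class. For that problem, Berman, DasGupta and Kao [2] obtained ratio $1+\ln m$ using an entropy potential, together with a matching lower bound. Cui [5] showed that the set cover greedy algorithm has a strictly larger leading constant there.

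Our algorithm combines an entropy potential like that of [2] with randomized rounding [14]. It generates constraints when the rounding fails, as in [3], and enforces them by multiplicative updates, as in [10]. Our reduction follows the scheme of [9, 11, 12] and uses a construction from [13]. The new ingredients are two analyses of what the rounding leaves uncovered, and a gadget in which either of two classes may be the one to be covered. We know of no earlier determination of the threshold in terms of $p$ and the class sizes.

## 2 Preliminaries

A *sample* is a multiset of $m$ labeled examples over features $x_1,\dots,x_n$, each taking finitely many values. We identify a feature with its index. The class sizes are $m_1\ge\cdots\ge m_K\ge1$, with $K\ge2$.

A feature *separates* two examples if it takes different values on them. A *conflict* is a pair $(a,b)$ in which the class of $a$ has a smaller index than the class of $b$. A set $Q$ of features *covers* the conflict if some member separates $a$ from $b$, and *misses* it otherwise. The set is *sufficient* if it covers every conflict. The *cells* of a set of examples under $Q$ are its maximal subsets on which all features in $Q$ are constant.

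A sample is *$p$-solvable* if it has a sufficient set of at most $p$ features. A minimal sufficient set has fewer than $m$ features, so we assume $1\le p<m$. We also assume that $m$ exceeds a suitable constant, and we write $\ln^+z=\max\{0,\ln z\}$.

To *complete* $Q$ is to run Simple-Greedy on the conflicts that $Q$ misses. If these can be covered by $\xi$ features, completion adds at most $(1+2\ln m)\xi$ features [4].

Given weights $y_1,\dots,y_n\ge0$, let $d(a,b)$ be the total weight of the features separating $a$ from $b$. In a *draw of length $t$*, each feature $i$ arrives at an independent exponential time of rate $y_i$, and we keep the features that arrive by time $t$. The draw has expected size at most $t\sum_i y_i$, and it misses $(a,b)$ with probability $e^{-td(a,b)}$. We describe the algorithms in real arithmetic; polynomially many bits of precision are enough.

## 3 The Effective Number of Conflicts

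**Definition:** Let $B$ be the least positive integer satisfying

$$\sum_{i\ge2:\ m_i>B}m_i\le pB,$$

and let $W=\frac1p\sum_{i}m_i\min\{m_i,B\}$. □

Note that $B\le m_2$ and $1\le m/p\le W\le m^2$. The product $pW$ takes the place of the number of conflicts in the greedy guarantee.

**Example:** For two classes, $B=\lceil m_2/p\rceil$ and $W=(m/p)\lceil m_2/p\rceil$. Thus both class sizes are divided by $p$, whereas the greedy guarantee divides their product by $p$ only once. □

Table I lists several cases.

*Table I: Coefficients of $\ln m$ when $p=m^\alpha$ and $0<\alpha,\beta<1$.*

| Classes | $\ln(M/p)$ | $\ln W$ |
|---|---|---|
| Two, of equal size | $2-\alpha$ | $2-2\alpha$ |
| Two, the smaller of size $m^\beta$ | $1+\beta-\alpha$ | $1-\alpha+\max\{0,\beta-\alpha\}$ |
| All of size $m^\beta$ | $2-\alpha$ | $1-\alpha+\min\{\beta,1-\alpha\}$ |
| One of size $m/2$, the rest singletons | $2-\alpha$ | $1-\alpha$ |

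## 4 Attaining the Threshold

Both of our algorithms make a draw of length about $\ln W$ and then complete it. Such a draw may miss far more than $p$ conflicts. The main task is to show that $O(p/\ln m)$ further features can cover them all, so that completion costs only $O(p)$.

### 4.1 Two Classes

**Lemma 1** *Suppose that $\sum_i y_i\le2p$ and that $d(a,b)\ge1$ for every conflict. Let $U\subseteq V$ be nonempty sets of examples, of sizes $u$ and $v$. Let $Z$ be a draw of length $t$, where*

$$\ln^+(v/p)+\ln^+(u/p)+6\ln\ln m\le t\le3\ln m .$$

*Then the conflicts in $V\times U$ missed by $Z$ can be covered by a set of features of expected size $O(p/\ln m)$.*

**Proof:** Put $k=p/\ln m$ and $h=2\log_2(2m)$. We build the set in three steps.

*Step 1.* Give mass $w(a)=1/u$ to each $a\in U$ and mass $1/v$ to each other $a\in V$. For a set $Q$ of features, let $c_Q(a)$ be the cell of $V$ containing $a$, and put

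$$\Psi(Q)=\sum_{a\in V}w(a)\log_2\frac{w(c_Q(a))}{w(a)} .$$

The total mass is at most 2, so $0\le\Psi(Q)\le h$.

A feature $i$ divides each cell into parts. Designate one heaviest part in each cell, and let $S_i$ consist of the examples outside the designated parts. Every other part has at most half the mass of its cell. Hence adding $i$ to $Q$ lowers $\Psi$ by at least $w(S_i)$.

Starting from $Q=\emptyset$, add any feature with $w(S_i)>h/k$ until none remains. This adds at most $k$ features. Fix the resulting $Q$ and sets $S_i$. They satisfy

$$|S_i|\le hv/k,\qquad |S_i\cap U|\le hu/k. \tag{1}$$

*Step 2.* Let $\lambda_a=\sum_{i:\,a\in S_i}y_i$, and put

$$t_V=\ln^+(v/p)+\ln\ln m,\qquad t_U=\ln^+(u/p)+\ln\ln m .$$

Call $a\in V$ *exposed* if $t\lambda_a\ge t_V$, or if $a\in U$ and $t\lambda_a\ge t_U$. For each exposed $a$, choose a feature $f_a$ independently of $Z$. Each $i$ with $a\in S_i$ is chosen with probability $y_i/\lambda_a\le ty_i$.

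Add $f_a$ if no $i\in Z$ has $a\in S_i$. The expected number of features added is at most $ve^{-t_V}+ue^{-t_U}\le2k$.

*Step 3.* Add one feature for each conflict $(a,b)\in V\times U$ still missed by $Z$ and the added features.

For such a conflict, $a$ and $b$ share a cell under $Q$. Every feature $i$ separating them has $a\in S_i$ or $b\in S_i$, so $\lambda_a+\lambda_b\ge1$. Since $t\ge t_V+t_U$, one of the two is exposed. By Step 2, that example lies in $S_i$ for some selected $i\in Z\cup\{f_a,f_b\}$. This feature does not separate the pair, so both examples lie in $S_i$.

Fix a feature $i$ that does not separate $a$ and $b$. The event $i\in Z\cup\{f_a,f_b\}$ has probability at most $3ty_i$ and is independent of whether $Z$ misses $(a,b)$. By (1), the expected cost of Step 3 is therefore at most

$$3te^{-t}\sum_i y_i\,|S_i|\,|S_i\cap U|\le 6th^2(\ln m)^2\,p\cdot\frac{uv}{p^2}\,e^{-t}=O(p/\ln m).\qquad\square$$

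**Theorem 1** *Given $p$ and a $p$-solvable sample with two classes, a randomized algorithm finds, in expected polynomial time, a sufficient set of size at most*

$$p\left(\ln\frac mp+\ln^+\frac{m_2}p+6\ln\ln m+O(1)\right).$$

**Proof:** Use linear programming to find weights with $\sum_i y_i\le p$ and $d(a,b)\ge1$ for all conflicts. Make a draw of length $t=\ln(m/p)+\ln^+(m_2/p)+6\ln\ln m$ and complete it.

Apply Lemma 1 with $V$ the whole sample and $U$ the second class. The expected size of the result is at most $p(t+c-1)$ for an absolute constant $c$. By Markov's inequality, the size is at most $p(t+c)$ with probability at least $1/(t+c)$. Repeat until this happens. □

### 4.2 Entropy Constraints

With many classes we impose more constraints on the weights.

**Definition:** A *transversal* is a nonempty set $T$ of examples from distinct classes. Let $H_T(i)$ be the entropy, in bits, of feature $i$ on a uniformly random member of $T$. We call $T$ *deficient* if

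$$\sum_i y_iH_T(i)<\log_2|T|.\qquad\square$$

In particular, a conflict is deficient exactly when $d(a,b)<1$. There may be exponentially many transversals, so we correct the weights only when we find a deficient one.

Let $\eta=1/\ln m$ and $Y=(1+\eta)p$, and start with $y_i=Y/n$. To *update* on a deficient $T$, put $g_i=H_T(i)/\log_2|T|\in[0,1]$, multiply each $y_i$ by $(1+\eta)^{g_i}$, and rescale the weights to total $Y$.

**Lemma 2** *On a $p$-solvable sample, at most $O(p\ln n\ln^2m)$ updates can occur.*

**Proof:** Let $Q^*$ be sufficient, with $|Q^*|\le p$. Its features jointly identify the members of $T$. Subadditivity of entropy therefore gives $\sum_{i\in Q^*}g_i\ge1$.

Before rescaling, the total weight is at most $Y+\eta\sum_i y_ig_i<Y+\eta$. Thus an update increases $\sum_{i\in Q^*}\ln y_i$ by at least

$$\ln(1+\eta)-p\ln(1+\eta/Y)\ge\ln(1+\eta)-\frac{\eta}{1+\eta}=\Omega(\eta^2).$$

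This sum starts at $|Q^*|\ln(Y/n)$ and never exceeds $|Q^*|\ln Y$. □

For the rest of this section, set

$$r=\lceil(\ln m)^{1/3}\rceil,\qquad L=r^2,\qquad \Lambda=m^{1/r},$$

$$t=\ln W+2L\ln\ln m,\qquad \tau=t/L,\qquad \kappa=6e^{-\tau}\log_2m .$$

For large $m$ we have $t\le3\ln m$, $\Lambda\le e^L$, $r\tau\le3L$, $e^\tau\le m$ and $r\kappa\le0.01$. Since $We^{-t}=(\ln m)^{-2L}$, we also have

$$pWe^{-t}(\ln m)^Le^{O(L)}=O(p/\ln m). \tag{2}$$

**Definition:** Let $C$ be a set of examples and let $b\in C$. Let $\pi(b,C)$ be the probability that, under a draw of length $\tau$, the cell of $C$ containing $b$ has more than $|C|/\Lambda$ members. We say that $b$ is *stable* in $C$ if $\pi(b,C)\ge\kappa$. The set $C$ is *crowded* if its stable examples come from more than $\Lambda e^\tau$ classes. □

**Lemma 3** *There is a randomized polynomial-time procedure that takes a set $C$ and, if $C$ is crowded, finds a deficient transversal with probability at least $1/2$.*

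**Proof:** Estimate every $\pi(b,C)$ by sampling. Since $\kappa\ge1/m$, polynomially many draws make all the estimates accurate to within $\kappa/4$ with probability at least $3/4$. Form $T$ by taking one example with estimate at least $3\kappa/4$ from each class that has one. If the estimates are accurate and $C$ is crowded, then $|T|>\Lambda e^\tau$, and $\pi(b,C)\ge\kappa/2$ for all $b\in T$.

Follow a fresh draw of length $\tau$ as its features arrive. Let $\Phi=\sum_c|c|\log_2|c|$, summed over the current cells $c$ of $T$. Each cell is a transversal. The arrival of feature $i$ lowers $\Phi$ by $\sum_c|c|H_c(i)$, a quantity that is zero for features already present.

As long as no cell is deficient, $\Phi$ therefore decreases at expected rate at least $\Phi$. If $F$ is the event that a deficient cell appears during the draw, it follows that

$$E\left[\Phi_{\rm final}\,\mathbf 1_{\bar F}\right]\le e^{-\tau}|T|\log_2m .$$

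At the end of the draw, fewer than $\Lambda$ cells of $C$ have more than $|C|/\Lambda$ members. At most $\Phi_{\rm final}$ members of $T$ share a cell with another member of $T$. Hence these large cells contain at most $\Lambda+\Phi_{\rm final}$ members of $T$. Taking expectations gives

$$3e^{-\tau}|T|\log_2m\le\Lambda+e^{-\tau}|T|\log_2m+|T|\Pr[F].$$

As $\Lambda<e^{-\tau}|T|$, we get $\Pr[F]\ge e^{-\tau}\ge1/m$. Inspecting the cells of $T$ throughout $2m$ draws thus finds a deficient one with probability at least $3/4$. The overall success probability is at least $9/16$. □

### 4.3 Conflicts Involving Small Classes

Call a conflict $(a,b)$ *small* if the class of $b$ has at most $B$ examples. The other conflicts will be handled by Lemma 1.

Let $Z_1,\dots,Z_L$ be independent draws of length $\tau$. Their union $Z$ is distributed as a draw of length $t$. For $J\subseteq\{1,\dots,L\}$, let $C_J(b)$ be the cell of the whole sample that contains $b$ under $\bigcup_{j\in J}Z_j$. Let $\mathcal E$ be the event that none of the sets $C_J(b)$ is crowded.

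**Lemma 4** *Suppose that $d(a,b)\ge1$ for every conflict and that $\Pr[\mathcal E]\ge0.9$. Then there is a random variable $\xi\ge0$ with $E[\xi]=O(p/\ln m)$ such that, whenever $\mathcal E$ holds, the small conflicts missed by $Z$ can be covered by $\xi$ features.*

**Proof:** We need three definitions.

First, let $P_J$ be the set of small conflicts $(a,b)$ such that $a\in C_J(b)$, this cell is not crowded, and $b$ is stable in it. For a fixed $a$ in class $i$, the possible examples $b$ lie in at most $\Lambda e^\tau$ classes. Each of these classes has at most $\min\{m_i,B\}$ members. Therefore

$$|P_J|\le\Lambda e^\tau pW. \tag{3}$$

Second, say that $J$ is *final* for $b$ if $|J|\le r$ and $|C_{J\cup\{j\}}(b)|>|C_J(b)|/\Lambda$ for all $j\notin J$. A final set always exists. Start with $J=\emptyset$ and add any index that shrinks the cell by a factor of at least $\Lambda$. Since $\Lambda^r=m$, this happens at most $r$ times. Call $b$ *stray* if, for some final $J$, it is not stable in $C_J(b)$.

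Third, put $d_0=3(\ln m)/t$. Call a conflict *near* if $d(a,b)\le d_0$, and *far* otherwise. For each $b$, initialize $N_b$ to the set of all $a$ for which $(a,b)$ is a small near conflict, and let $Y_b=\emptyset$. While $N_b$ is nonempty and some feature separates $b$ from at least a $1/(100\Lambda^3)$ fraction of $N_b$, add that feature to $Y_b$ and delete the separated examples from $N_b$. At termination,

$$|Y_b|\le100\Lambda^3\ln m+1=e^{O(L)}.$$

The sets $N_b$ and $Y_b$ do not depend on the draws. We now prove two claims.

**Claim 1:** The expected number of stray examples is at most $pWe^{-t}(\ln m)^Le^{O(L)}$.

**Claim 2:** $\sum_b|N_b|\le pWe^{O(L)}$.

For Claim 1, fix $b$ and $J$ with $|J|\le r$, and condition on the draws indexed by $J$. If $b$ is not stable in $C_J(b)$, then by independence $J$ is final with probability at most $\kappa^{L-r}$. The expected number of stray examples is thus at most

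$$m2^L\kappa^{L-r}\le pW\,2^L(6\log_2m)^Le^{-t+r\tau},$$

which proves the claim.

For Claim 2, fix $b$ with $N_b\ne\emptyset$. Write $[j]=\{1,\dots,j\}$ and $\sigma=r\tau$, so that $e^{\sigma d_0}=\Lambda^3$. Consider

$$X=\sum_{a\in N_b}e^{\sigma d(a,b)}\,\mathbf 1[a\in C_{[r]}(b)].$$

Let $z(a,a')\in[0,d_0]$ be the total weight of the features that separate $b$ from both $a$ and $a'$. Then

$$E[X]=|N_b|,\qquad E[X^2]=\sum_{a,a'\in N_b}e^{\sigma z(a,a')}.$$

Convexity gives $e^{\sigma z}\le1+\Lambda^3z/d_0$ on $[0,d_0]$. The stopping rule for $N_b$ gives $\sum_{a'}z(a,a')\le d_0|N_b|/(100\Lambda^3)$ for each $a$. Hence $\mathrm{Var}(X)\le|N_b|^2/100$.

By Chebyshev's inequality, $X\ge|N_b|/2$ with probability at least $0.96$. In that case $C_{[r]}(b)$ contains at least $|N_b|/(2\Lambda^3)$ members of $N_b$.

Next, suppose that $b$ is stable in none of $C_{[0]}(b),\dots,C_{[r]}(b)$. Since $b$ is stable in $\{b\}$, the last cell is not a singleton. Thus, for some $j<r$, the draw $Z_{j+1}$ failed to shrink $C_{[j]}(b)$ by a factor of $\Lambda$, although $b$ was not stable there. This has probability at most $r\kappa\le0.01$.

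Combining these two estimates with $\Pr[\mathcal E]\ge0.9$, we find that with probability at least $1/2$ the set $\bigcup_{j=0}^rP_{[j]}$ contains at least $|N_b|/(2\Lambda^3)$ conflicts with second member $b$. Summing expectations over $b$ and using (3) gives

$$\frac1{4\Lambda^3}\sum_b|N_b|\le(r+1)\Lambda e^\tau pW,$$

which proves Claim 2.

To finish, take $Y_b$ for every stray $b$. Also take one feature for each conflict $(a,b)$ missed by $Z$ that

1. is far, or
2. has $a\in N_b$, or
3. belongs to some $P_J$ with $|J|\le r$.

Let $\xi$ be the number of features taken. The expected count for the first type is at most $m^2e^{-td_0}=1/m$. For the second type it is at most $e^{-t}\sum_b|N_b|$. The set $P_J$ depends only on the draws indexed by $J$, so for the third type it is at most $2^L\Lambda e^\tau pWe^{-t+r\tau}$. The two claims and (2) now give $E[\xi]=O(p/\ln m)$.

Suppose that $\mathcal E$ holds and that $Z$ misses a small conflict $(a,b)$. Choose $J$ final for $b$. If $b$ is stable in $C_J(b)$, the conflict is of the third type. Otherwise $b$ is stray, and the conflict is far, has $a\in N_b$, or is covered by $Y_b$. In every case it is covered. □

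### 4.4 The General Algorithm

Let $c$ be a sufficiently large absolute constant.

**Algorithm** Round-or-Update(*Sample*, $p$)

1. Set $y_i=Y/n$ for every $i$.
2. While some conflict is deficient, update on it.
3. Draw $Z_1,\dots,Z_L$ and complete their union. If the result has at most $p(t+c)$ features, return it.
4. Apply the procedure of Lemma 3 to every set $C_J(b)$. If any deficient transversal is found, update on one of them.
5. Go to Step 2.

**Theorem 2** *Given $p$ and a $p$-solvable sample with any number of classes, Round-or-Update runs in expected polynomial time and returns a sufficient set of size at most*

$$p\left(\ln W+O\big((\ln m)^{2/3}\ln\ln m\big)\right).$$

**Proof:** The size bound follows from the test in Step 3. Each pass takes polynomial time, since there are at most $2^Lm$ sets $C_J(b)$. By Lemma 2, it remains to show that Steps 3 and 4 return or update with probability $\Omega(\ln^{-2}m)$.

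If $\Pr[\bar{\mathcal E}]\ge\ln^{-2}m$, this follows from Lemma 3. Otherwise Lemma 4 applies to the small conflicts.

Let $U$ be the union of the classes $i\ge2$ with $m_i>B$, and let $V$ be $U$ together with the first class. Every conflict that is not small lies in $V\times U$. If $U$ is nonempty, then $|U|\le pB$ and $|V|B\le pW$. Consequently

$$\ln^+(|V|/p)+\ln^+(|U|/p)\le\ln W;$$

when $|V|<p$, both terms on the left vanish. Thus Lemma 1 applies to these conflicts.

Let $\xi'$ be the size of the set given by Lemma 1, with $\xi'=0$ if $U$ is empty. On $\mathcal E$, the completed set has size at most

$$\Xi=|Z|+(1+2\ln m)(\xi+\xi').$$

We have $E[\Xi]\le(1+\eta)pt+O(p)\le p(t+c-1)$. By Markov's inequality, Step 3 returns with probability at least $1/(t+c)-\ln^{-2}m=\Omega(1/\ln m)$. □

If the optimum is unknown, one can try every $p<m$ under a polynomial time limit and keep the smallest result. With high probability, the bound then holds with $p$ equal to the optimum.

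## 5 Hardness of Improving the Threshold

We now show that $\ln W$ cannot be lowered by any fixed multiple of $\ln m$.

A *label cover* instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a partial map $\varphi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e$ if $\varphi_e$ maps the label of its left endpoint to the label of its right endpoint. The *value* is the largest fraction of edges that a labeling satisfies. Dinur and Steurer [8, Corollary 1.4] prove the following.

**Theorem 3** *For label cover instances of size $N$ with $|\Sigma|\le N$, it is NP-hard to distinguish value $1$ from value at most $(\ln N)^{-3}$.*

Their result allows any constant exponent, which leaves room to round edge weights to multiplicities. We take $|E|\le N$ and $\Sigma=\{1,\dots,N\}$.

**Theorem 4** *Fix $0<\epsilon<1/2$. Fix any rule, computable in time polynomial in $m$, that assigns to each sufficiently large $m$ class sizes $m_1\ge\cdots\ge m_K$ with sum $m$ and $K\ge2$, and an integer $p$ with $m^\epsilon\le p\le m^{1-\epsilon}$. For Boolean samples with these class sizes, it is NP-hard to distinguish between the following cases:*

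- *the sample is $p$-solvable;*
- *no set of at most $p(\ln W-\epsilon\ln m)$ features is sufficient.*

The proof needs two lemmas. The first is a form of the construction of Naor, Schulman and Srinivasan [13]. The appendix proves it with the parameters used here. Write $[D]=\{1,\dots,D\}$ and

$$\ell(A)=\max\{0,\lfloor(D-1)\ln(A/N)\rfloor\}.$$

**Lemma 5** *Fix integers $D\ge2$ and $\gamma\ge1$. For large $N$ and any integer $1\le A\le N^\gamma$, one can construct in polynomial time a nonempty family $\mathcal Z(A)$ of at most $A$ maps $\Sigma\to[D]$ with the following property. For every $I\subseteq\Sigma$ with $|I|\le\ell(A)$ and every $\psi:I\to[D]$, some member differs from $\psi$ at every point of $I$.*

The second lemma finds room for the reduction within the prescribed classes. An *$(s_1,s_2)$-pair* consists of $s_1$ places for examples in one class and $s_2$ places in a different class.

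**Lemma 6** *Let $G$ be a positive integer, let $g=8G$, and suppose that $W\ge g^3(1+\ln m)$. Then one of the following holds.*

*(i) $m_1\ge pW/(2g)$.*

*(ii) One can find in polynomial time positive integers $\rho,s_1,s_2$ and $\rho pG$ disjoint $(s_1,s_2)$-pairs such that*

$$\rho s_1s_2\ge\frac{W}{8g^2(1+\ln m)}.$$

**Proof:** Assume that (i) fails. Put $\mu(s)=\sum_{i\ge2:\,m_i\ge s}m_i$. Then

$$pW=m_1B+\sum_{s=1}^B\mu(s). \tag{4}$$

If $B\ge2$, the minimality of $B$ gives $\mu(B)>p(B-1)$. Also, the classes $i\ge2$ contain at least $\mu(s)/(2s)$ disjoint pieces of size $s$, each within one class.

We first find $R$ disjoint $(a,b)$-pairs with

$$R\ge p/8,\qquad Rab\ge\frac{pW}{8(1+\ln m)}. \tag{5}$$

*Case 1: $m_1B\ge pW/2$.* Since (i) fails, $B>g$. The first term in (4) is at least the second, which is at least $B\mu(B)$. Hence $m_1\ge\mu(B)>p(B-1)$.

Take $R=\lceil p/4\rceil$ pieces of size $b=B$ from the classes $i\ge2$. Pair them with pieces of size $a=\lfloor m_1/R\rfloor$ from the first class. Then $Rab\ge m_1B/2$, so (5) holds. Moreover $a,b\ge g$.

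*Case 2: $m_1B<pW/2$.* By (4) and the bound on the harmonic sum, some $s\le B$ has $s\mu(s)\ge pW/(2(1+\ln m))$. Among the classes $i\ge2$, those of one parity hold at least half the pieces of size $s$. Pair the pieces of each such class $i$ with pieces of class $i-1$.

This gives $R\ge\mu(s)/(4s)$ pairs with $a=b=s$. If $B\ge2$, then $\mu(s)>p(B-1)\ge ps/2$. If $B=1$, then $\mu(1)\ge pW/2\ge p/2$. Thus (5) holds.

Now, if $a,b\ge g$, cut each pair into $g$ pairs of sizes $s_1=\lfloor a/g\rfloor$ and $s_2=\lfloor b/g\rfloor$. This gives $R'=gR\ge pG$ pairs. Otherwise we are in Case 2 with $a=b<g$. We then keep the $R'=R$ pairs as they are, and (5) together with the assumption on $W$ gives $R'\ge pG$.

In both situations $R's_1s_2\ge Rab/(4g)$. Taking $\rho=\lfloor R'/(pG)\rfloor\ge4R'/(pg)$ proves (ii). □

**Proof of Theorem 4:** Let $D=\lceil18/\epsilon\rceil$ and $\gamma=\lceil3(4D+7)/\epsilon\rceil$. Given a label cover instance of sufficiently large size $N$, put $m=N^\gamma$ and obtain the class sizes and $p$ from the rule. Both $p$ and $W$ are at least $m^\epsilon\ge N^{12D+21}$.

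Replace the instance by $\lfloor(p-\lceil\log_2m\rceil)/(D|E|)\rfloor$ disjoint copies of itself. The value is unchanged. The new edge set, still called $E$, satisfies

$$(1-1/D)p\le D|E|\le p-\lceil\log_2m\rceil. \tag{6}$$

A *test* is a sequence $\omega=(e_1,f_1,\dots,e_D,f_D)$ of edges in which all the $f_j$ have the same right endpoint, and each $e_j$ has the same left endpoint as $f_j$. A test lies within one copy, so there are at most $pN^{2D}$ tests. A *panel* is a test together with a threshold $\theta\in\{0,\dots,N\}$. With $G=N^{2D+2}$, there are at most $pG$ panels.

The *main features* are the triples $(j,e,\sigma)\in[D]\times E\times\Sigma$. For a test $\omega$ and a partial map $z:\Sigma\to[D]$, define a Boolean vector $X(\omega,z)$ over these features. Its coordinate $(j,e,\sigma)$ is 1 exactly when $e=e_j$ and $z(\varphi_{f_j}(\sigma))$ is defined and equal to $j$.

The examples are arranged in *blocks*, according to the outcome of Lemma 6.

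- In case (ii), put $A=\rho s_1$ and $A'=s_2$. Split $\mathcal Z(A)$ into at most $\rho$ groups of at most $s_1$ maps. For each panel $(\omega,\theta)$ and each group, use a separate $(s_1,s_2)$-pair to form a block. Its first class receives $X(\omega,z|_{\le\theta})$ for each $z$ in the group. Its second class receives $X(\omega,z'|_{>\theta})$ for each $z'\in\mathcal Z(A')$.

- In case (i), put $A=\lfloor m_1/(pG)\rfloor\ge2W/g^2$ and $A'=1$. Form a single block. Class 1 receives $X(\omega,z)$ for every test $\omega$ and every $z\in\mathcal Z(A)$. Class 2 receives one zero vector.

Fill each unused place in a class with a zero vector that forms its own block. Finally, add $\lceil\log_2m\rceil$ *address features* that encode the block of each example. The construction takes polynomial time and gives exactly the required class sizes. In both cases, for large $N$,

$$\frac{AA'}{N^2}\ge\frac{W}{8g^2N^2(1+\ln m)}\ge\frac{W}{N^{4D+7}}. \tag{7}$$

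Put $\ell=\ell(A)+\ell(A')$, so that $1\le\ell=O(\ln N)$. We prove two claims.

**Claim 1:** If the value is 1, the sample is $p$-solvable.

**Claim 2:** If some sufficient set has at most $(1-1/D)|E|\ell$ features, the value is at least $D^{-3}\ell^{-2}$.

For Claim 1, take a labeling that satisfies every edge. Select the address features and all triples $(j,e,\sigma)$ in which $\sigma$ labels the left endpoint of $e$. By (6), these are at most $p$ features.

Consider a test $\omega$ whose common right endpoint has label $\nu$. The vector $X(\omega,z)$ has a selected main feature equal to 1 exactly when $z(\nu)$ is defined. In a block with two classes, this holds for every example of one class and for no example of the other. Conflicts within blocks are therefore covered, and the address features cover the rest.

For Claim 2, let $Q$ be such a set, and define the lists $Q_{j,e}=\{\sigma:(j,e,\sigma)\in Q\}$. For a test $\omega$, let $I_j=\varphi_{f_j}(Q_{j,e_j})$. Call the test *light* if $\sum_j|Q_{j,e_j}|\le\ell$.

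We show that in a light test two of the sets $I_j$ intersect. Suppose they are disjoint, and define $\psi$ on their union $I$ by setting $\psi=j$ on $I_j$. Choose $\theta$ so that at most $\ell(A)$ elements of $I$ are at most $\theta$, and at most $\ell(A')$ exceed it. In case (i), take $\theta=N$.

By Lemma 5, some $z\in\mathcal Z(A)$ differs from $\psi$ throughout the lower part of $I$, and some $z'\in\mathcal Z(A')$ differs from it throughout the upper part. Both $X(\omega,z|_{\le\theta})$ and $X(\omega,z'|_{>\theta})$ then vanish on all main features in $Q$. They occur in a common block and in different classes. (In case (i), the second is the zero vector.) This contradicts the sufficiency of $Q$.

Now choose a random test. Pick a right vertex with probability proportional to its degree. Independently for each $j$, pick a uniform edge $f_j$ at this vertex, and then a uniform edge $e_j$ at the left endpoint of $f_j$. Each $e_j$ is uniform on $E$, so the expectation of $\sum_j|Q_{j,e_j}|$ is at most $|Q|/|E|\le(1-1/D)\ell$.

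The test is therefore light with probability at least $1/D$. Hence there are indices $j\ne j'$ such that, with probability at least $D^{-3}$, both of their lists have size at most $\ell$ and $I_j\cap I_{j'}\ne\emptyset$.

Label the vertices independently as follows. A left vertex picks a uniform incident edge $e$ and takes a uniform label from $Q_{j,e}$. A right vertex picks a uniform incident edge $f$, a uniform edge $e$ at the left endpoint of $f$, and a uniform $\sigma\in Q_{j',e}$. It takes the label $\varphi_f(\sigma)$. Undefined choices are made arbitrarily.

A uniform edge, together with the edges picked at its two endpoints, has the distribution of $(f_j,e_j,f_{j'},e_{j'})$. It is thus satisfied with probability at least $D^{-3}\ell^{-2}$. This proves Claim 2.

For large $N$ we have $D^{-3}\ell^{-2}>(\ln N)^{-3}$. Also $\ell\ge(D-1)\ln(AA'/N^2)-2$. If the value is at most $(\ln N)^{-3}$, then Claim 2, (6) and (7) show that every sufficient set $Q$ satisfies

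$$\begin{aligned}\frac{|Q|}p&>(1-1/D)^2\,\frac\ell D\\&\ge(1-3/D)\big(\ln W-(4D+7)\ln N\big)-1\\&\ge\ln W-\frac6D\ln m-\frac{4D+7}\gamma\ln m-1\\&\ge\ln W-\epsilon\ln m .\end{aligned}$$

Together with Claim 1 and Theorem 3, this completes the proof. □

Sufficiency can be checked in polynomial time. An efficient algorithm achieving $p(\ln W-\epsilon\ln m)$ in the setting of Theorem 4 would therefore imply P = NP if it were deterministic, and RP = NP if it were randomized.

**Corollary 1** *For every fixed $\delta>0$, it is NP-hard to approximate the smallest sufficient set within a factor of $(2-\delta)\ln m$, even with two classes and Boolean features.*

**Proof:** Take classes as nearly equal as possible and $p=\lceil m^\epsilon\rceil$. Then $\ln W=(2-2\epsilon)\ln m-O(1)$. Apply Theorem 4 with $\epsilon<\delta/3$. □

Thus the leading constant in the $2\ln m$ guarantee of Simple-Greedy is optimal as a function of $m$ alone. Theorems 1 and 2 show how much can be gained by taking $p$ and the class sizes into account.

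## 6 Summary and Conclusion

Section 3 defined a quantity $W$ from the class sizes and the number $p$ of features needed. Section 4 showed that a randomized algorithm can select a sufficient set of $p(\ln W+o(\ln m))$ features in expected polynomial time. Section 5 showed that an improvement by $\epsilon p\ln m$ is NP-hard when $m^\epsilon\le p\le m^{1-\epsilon}$, for any efficiently computable choice of the parameters. The algorithm allows arbitrary discrete features and the reduction uses Boolean ones, so in this range the number of feature values does not affect the threshold.

The following questions remain open:

- What ratio is achievable when $p=O(\log m)$, or when time polynomial in $2^p$ is allowed, as in [1]? Theorem 4 does not address these cases.
- Can the bound of Theorem 2 be attained deterministically, and can its error term be reduced to $O(\ln\ln m)$, as in Theorem 1?
- What is the exact worst-case ratio of Simple-Greedy as a function of $p$ and the class sizes? Table I compares the threshold only with its standard guarantee.

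## Appendix

We prove Lemma 5 by the hashing and splitting method of [13]. Write $\ell=\ell(A)=O(\ln N)$. If $\ell=0$, any single map will do. Otherwise put $h=\lceil\sqrt\ell\rceil$ and $\lambda=D/(D-1)$. Say that a map *avoids* a partial map if the two differ wherever the latter is defined.

For $|I|\le\ell$, the product of the positive differences between elements of $I$ is at most $N^{\ell^2}$. Hence reduction modulo one of the first $\lfloor\ell^2\log_2N\rfloor+1$ primes is injective on $I$. Each such prime $q$ is $(\ln N)^{O(1)}$.

Fix one of these primes. There are at most $(qD+1)^h=N^{o(1)}$ partial maps from $\{0,\dots,q-1\}$ to $[D]$ defined on at most $h$ points. A random total map avoids each of them with probability at least $\lambda^{-h}$. By the method of conditional expectations, we can repeatedly find a map that avoids at least this fraction of the partial maps not yet avoided. This produces a family $\mathcal Y_q$ of size $\lambda^h(\ln N)^{O(1)}$ in which every such partial map is avoided by some member.

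Now range over all the primes $q$, all divisions of $\{0,\dots,q-1\}$ into $h$ possibly empty intervals, and all choices of one member of $\mathcal Y_q$ per interval. Use each chosen map on its interval, and compose the result with reduction modulo $q$. Let $\mathcal Z(A)$ be the family obtained.

Given $I$ and $\psi$, some prime is injective on $I$, and some division puts at most $h$ of the residues in each interval. A suitable choice of maps then avoids $\psi$.

Since $h\ln\ln N=o(\ln N)$ and $h^2=\ell+O(h)$, for large $N$ we have

$$|\mathcal Z(A)|\le\lambda^{h^2}(\ln N)^{O(h)}=\lambda^\ell N^{o(1)}\le e^{\ell/(D-1)}N\le A .$$

Every step takes time polynomial in $N$. □
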